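\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\lgc}[1]{\textbf{#1}}
\newcommand{\sr}{\lgc{S4}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\coNP}{\textsf{coNP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\one}{\mathit{one}}
\newcommand{\all}{\mathit{all}}
\newcommand{\ptr}{\mathit{ptr}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\sub}{\mathit{sub}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A \coNP-Complete Extension of \sr\\ with an Undecidable Completeness Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
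We construct a finitely axiomatizable normal extension of \sr\ for which provability is \coNP-complete, while it is undecidable whether a formula is complete.
This follows from a representation theorem: the infinite paths of any decidable binary tree correspond to the completions of one formula in a finitely axiomatizable extension of \sr, and this logic is \coNP-complete if the tree has no leaves.
We also classify the completeness problem when an axiom scheme is part of the input. It is $\Pi^0_2$-complete over \lgc{K}, \lgc{D}, \lgc{T}, \lgc{K4}, \lgc{D4}, and \sr, and decidable once Negative Introspection is added.
\end{abstract}

\section{Introduction}

A formula $\varphi$ is \emph{complete} for a modal logic $l$ if it settles all formulas in its own propositional variables: for each such $\psi$, the logic proves $\varphi\to\psi$ or $\varphi\to\neg\psi$.
The \emph{completeness problem} for $l$ is the problem of recognizing these formulas.
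We ask how much harder than provability this problem can be. We show that it can be undecidable for a finitely axiomatizable extension of \sr\ whose provability problem has the same complexity as that of Propositional Logic.

The problem was introduced by Achilleos \cite{Ach}, in order to test whether a specification, such as the epistemic description of a game, describes only one situation. He proved that it is \PSPACE-complete for \lgc{K}, \lgc{K4}, \lgc{D4}, and \sr, and \coNP-complete for the standard logics with Negative Introspection. These are the complexities of provability. The exceptions, \lgc{D} and \lgc{T}, are logics for which completeness is degenerate.
Aceto, Achilleos, Francalanza, and Ing\'olfsd\'ottir found the same agreement in the presence of fixpoint operators \cite{AAFI}, and related problems for simulation preorders are studied in \cite{AACI}.
The reduction in \cite{Ach} from provability to completeness uses very little about the logic, whereas the upper bounds are tailored to each logic. That paper ends by asking about further logics, and about the problem in which axiom schemes are part of the input.

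Our results show that the upper bounds cannot be made general, and they answer the question on axiom schemes. They come from Theorem \ref{thm:main}. Given a decidable binary tree, the theorem produces an axiom $\alpha$ and a formula $\rho$ whose completions in $\sr+\alpha$ correspond to the infinite paths of the tree. The logic is canonical, and its frames are first-order definable. If the tree has no leaves, then provability in $\sr+\alpha$ is \coNP-complete, however long it takes to decide membership in the tree. We obtain the following.
\begin{itemize}
\item Some finitely axiomatizable, \coNP-complete extension of \sr\ has a $\Pi^0_1$-complete completeness problem. This is the worst possible for a decidable logic.
\item Given $\alpha$ and $\varphi$, the question whether $\varphi$ is complete for $l+\alpha$ is $\Pi^0_2$-complete when $l$ is \lgc{K}, \lgc{D}, \lgc{T}, \lgc{K4}, \lgc{D4}, or \sr. It is decidable when $l$ is one of these logics with Negative Introspection added.
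\item The Lindenbaum algebra of every consistent decidable first-order theory appears below a single formula in a finitely axiomatizable, \coNP-complete extension of \sr.
\end{itemize}
To our knowledge, no finitely axiomatizable decidable modal logic with an undecidable completeness problem was known. Ours is built for the purpose, and its axiom is long. It also lacks the finite model property, as any example above \lgc{K4} must (Proposition \ref{prp:fmp}).

The model for Theorem \ref{thm:main} is a theorem of Hanf and Peretyat'kin \cite{Hanf,Per}: every recursively axiomatizable first-order theory has the same Lindenbaum algebra as a finitely axiomatizable one. The modal setting adds a difficulty. Provability concerns formulas with any number of additional variables, and these range over sets of points. If the frames of a logic display a computation, then a formula can usually forbid the computation to halt, and provability becomes undecidable. Indeed, this is how undecidable logics are built \cite{She}, \cite[Chapter 16]{CZ}.
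We therefore write each coordinate of the computation twice. The computation is recorded where the two copies agree, and the axiom puts every symbol at every place where they differ. A formula can then read any single entry, but it cannot control infinitely many entries at once.

Several ingredients are borrowed. Rigid ladders in \sr-frames appear in the work of Fine \cite{FineChain}, and the coding of numbers by points that see an initial part of a ladder is standard in the undecidability proofs of Shehtman and Chagrov \cite{She,CZ}. The selection of maximal points is also due to Fine \cite{FineK4}. Small descriptions of infinite models have been used to prove \coNP\ bounds for logics of linear frames \cite{LW,KWZ}. The closest modal result of the same kind as ours is Chagrov's decidable logic in which the admissibility of rules is undecidable \cite{Cha}.

\paragraph*{Overview}
Section \ref{sec:back} fixes notation and collects the facts that we use.
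Section \ref{sec:fmp} treats logics with the finite model property.
In Section \ref{sec:complexity} we state Theorem \ref{thm:main} and derive our complexity results, which Table \ref{tab:results} compares with the earlier ones.
The theorem is proved in Section \ref{sec:proof}.
Section \ref{sec:variations} gives further consequences and some open questions.

\section{Background}\label{sec:back}

We refer to \cite{CZ} for Modal Logic and to \cite{Soare} for the arithmetical hierarchy. Hardness for classes of that hierarchy is under computable many-one reductions.

\subsection{Modal Logic}

Formulas are built from propositional variables and $\bot$ with $\neg$, $\wedge$, and $\Diamond$; the other connectives and $\Box$ are abbreviations. We write $P(\varphi)$ for the set of variables of $\varphi$, $L(P)$ for the set of formulas with variables in $P$, $\sub(\varphi)$ for the set of subformulas of $\varphi$, and $|\varphi|$ for $|\sub(\varphi)|$.

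By a logic we mean a normal modal logic. The logic $l+\alpha$ is the smallest one that contains $l$ and all substitution instances of $\alpha$, and a logic is \emph{finitely axiomatizable} if it has the form $\lgc{K}+\alpha$. Negative Introspection is the axiom $5$, $\Diamond p\to\Box\Diamond p$. The frames for \lgc{K4} are transitive, those for $\lgc{K5}=\lgc{K}+5$ are euclidean, and those for \sr\ are the preorders. A logic has the \emph{finite model property} if every formula consistent with it is satisfied on a finite frame for it. When we call a logic decidable or \coNP-complete, we refer to its provability problem.

\begin{definition}
A formula $\varphi$ is \emph{complete} for $l$ if $\vdash_l\varphi\to\psi$ or $\vdash_l\varphi\to\neg\psi$ for each $\psi\in L(P(\varphi))$. A \emph{completion} of $\varphi$ is a maximal $l$-consistent subset of $L(P(\varphi))$ that contains $\varphi$.
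\end{definition}

Thus a formula is complete if and only if it has at most one completion.

In a preorder $(W,R)$, we say that $x$ \emph{sees} $y$ if $xRy$, and we write $x<y$ if $x$ sees $y$ but $y$ does not see $x$. A \emph{root} sees every point. A \emph{cluster} is a maximal set of points that all see each other, and it is \emph{final} if its points see nothing outside it. An \emph{antichain} is a set in which no point sees another.

\subsection{Canonical Models}

Let $l$ extend \sr, let $r$ be a maximal $l$-consistent set, and let $\M_r$ be the submodel of the canonical model generated by $r$. It is a preorder with root $r$, and all theorems of $l$ are true throughout it. A set of points is \emph{definable} if it is the truth set of a formula. The following properties are standard \cite{CZ,FineK4}.
\begin{enumerate}
\item[(C1)] If $x\neq y$, then some definable set contains $x$ and not $y$.
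\item[(C2)] If none of $x_1,\dots,x_n$ sees $y$, then some definable set contains $y$ and no point seen by any $x_i$.
\item[(C3)] If no point is seen by both $x$ and $y$, then $x\models\Box\theta$ and $y\models\Box\neg\theta$ for some $\theta$.
\item[(C4)] If $x\models\Diamond\theta$, then $x$ sees a \emph{$\theta$-maximal} point: a point $y\models\theta$ such that $\theta$ fails at all $z$ with $y<z$.
\end{enumerate}
A logic is \emph{canonical} if it is valid on the frame of its canonical model.

\subsection{Trees and Diagrams}

A \emph{tree} is a nonempty set $\Tr\subseteq\{0,1\}^*$ that is closed under prefixes. A \emph{leaf} is a word of $\Tr$ with no proper extension in $\Tr$. A \emph{path} is an infinite word whose finite prefixes all lie in $\Tr$. We represent paths by two-dimensional arrays.

\begin{definition}
A \emph{rule} consists of a finite set $A$, a symbol $\#\in A$, and a function $\delta:A\times A\to 2^A$. It is \emph{total} if $\delta$ never has the value $\emptyset$. A \emph{diagram} for the rule is a function $c:\mathbb{N}^2\to A$ such that for all $x$ and $y$,
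\[ c(0,y)=c(x,0)=\# \qquad\text{and}\qquad c(x+1,y+1)\in\delta\bigl(c(x,y+1),c(x+1,y)\bigr). \]
\end{definition}

The next lemma is the usual simulation of a Turing machine by a cellular automaton.

\begin{lemma}\label{lem:rule}
For every decidable tree $\Tr$ there are a rule and a computable sequence $b_0,b_1,\dots$ of Boolean combinations of conditions ``$c(x,y)=a$'', such that the truth values of $b_0,b_1,\dots$ define a bijection from the diagrams onto the paths of $\Tr$. If $\Tr$ has no leaves, then the rule can be taken to be total.
\end{lemma}

\begin{proof}
Consider a Turing machine that starts on a blank two-way infinite tape and moves its head at each step. It maintains a word $u\in\Tr$, initially empty, and repeatedly tests whether $u0$ and $u1$ are in $\Tr$. If both are, it chooses one nondeterministically; if only one is, it continues with that one; otherwise it halts. It makes no other choices, so its infinite runs correspond to the paths of $\Tr$. If $\Tr$ has no leaves, then the machine never halts, and we add unused transitions so that every state has a transition for every letter.

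A \emph{square} is a tape letter or a transition. A transition stands for the scanned square, together with the move about to be made. Let $A$ consist of $\#$, the squares, and the ordered pairs of squares. Let $\delta(\#,\#)$ be the set of transitions from the initial state on a blank. In the other cases, read $\#$ as a blank if the other argument is a square, and as a pair of blanks if it is a pair. For squares $u,v$, let $\delta(u,v)=\{(u,v)\}$. The set $\delta((u,v),(v,w))$ consists of
\begin{itemize}
\item the letter that $v$ writes, if $v$ is a transition;
\item otherwise, all transitions from state $s$ on letter $v$, if $u$ moves right into state $s$, or, failing a right move by $u$, if $w$ moves left into state $s$;
\item otherwise, the letter $v$.
\end{itemize}
All remaining values of $\delta$ are $\{\#\}$.

By induction on $t$, the entries of a diagram with $x,y\geq1$ and $x+y=2t+2$ list the squares $-t,\dots,t$ at time $t$ of a run, and those with $x+y=2t+3$ list the pairs of adjacent squares. So diagrams correspond to infinite runs. By K\"onig's Lemma, for each $n$ we can compute a time by which every run has halted or produced bit $n$. This bit is therefore a Boolean function of finitely many entries, which gives $b_n$.
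\end{proof}

\section{The Completeness Problem and Finite Models}\label{sec:fmp}

By definition, the completeness problem is in $\Pi^0_1$ for a decidable logic, and in $\Pi^0_2$ for a finitely axiomatizable one. Finite models give a better bound, by an argument that uses the frame formulas of Jankov and Fine (see \cite{FineChain,CZ}).

\begin{proposition}\label{prp:fmp}
There is an algorithm that, given $\alpha$ and $\varphi$, decides whether $\varphi$ is complete for $l=\lgc{K}+\alpha$, provided that $l$ extends \lgc{K4} or \lgc{K5} and has the finite model property.
\end{proposition}

\begin{proof}
We can decide $l$-provability by searching for a proof and for a finite countermodel in parallel \cite{Har}. Hence we can recognize the inconsistent formulas and enumerate the incomplete ones. It remains to enumerate the consistent complete formulas.

Let $P=P(\varphi)$. Take a finite model $\M=(W,R,V)$, a point $w\in W$, and a formula $\chi_v\in L(P)$ for each $v\in W$. Let $t_v$ be the conjunction of the literals over $P$ that are true at $v$, and let
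\[ \Delta=\bigwedge_{v\in W}\Bigl(\chi_v\to t_v\wedge\bigwedge_{vRu}\Diamond\chi_u\wedge\Box\bigvee_{vRu}\chi_u\Bigr),\qquad \theta=\chi_w\wedge\Delta\wedge\Box\Delta\wedge\Box\Box\Delta. \]
We claim that a consistent $\varphi$ is complete if and only if $\vdash_l\varphi\to\theta$ for some such $\theta$.

Suppose that $\theta$ holds at a point $x$ of a transitive or euclidean model. Every point reachable from $x$ is reachable in at most two steps, so it satisfies $\Delta$. The pairs $(y,v)$ such that $y$ is reachable from $x$ and $y\models\chi_v$ then form a bisimulation modulo $P$. Hence $x$ and $w$ agree on $L(P)$. By the finite model property, any $\varphi$ that implies $\theta$ is complete.

Conversely, let $\varphi$ be consistent and complete, and let it hold at $w$ in a model $\M$ on a finite frame for $l$. Let $\chi_v$ define in $\M$ the set of points that agree with $v$ on $L(P)$. Agreement on $L(P)$ is a bisimulation modulo $P$ on a finite model \cite{HM}, so $\Delta$ holds throughout $\M$. Thus $\varphi\wedge\theta$ is consistent, and therefore $\vdash_l\varphi\to\theta$.
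\end{proof}

\section{The Complexity of Completeness}\label{sec:complexity}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Logic & Provability & Completeness\\
\hline
\lgc{K}, \lgc{K4}, \lgc{D4}, \sr\ (see \cite{Ach}) & \PSPACE-complete & \PSPACE-complete\\
\lgc{K5}, \lgc{K45}, \lgc{KD45}, \lgc{S5} (see \cite{Ach}) & \coNP-complete & \coNP-complete\\
the logics of Proposition \ref{prp:fmp} & decidable & decidable\\
the logic of Corollary \ref{cor:pi1} & \coNP-complete & $\Pi^0_1$-complete\\
the logic of Corollary \ref{cor:pi2} & in $\Sigma^0_1$ & $\Pi^0_2$-complete\\
\hline
\end{tabular}
\caption{Provability and completeness for some finitely axiomatizable logics.}
\label{tab:results}
\end{table}

\subsection{A Representation Theorem}

Our main theorem shows that, without the finite model property, an easy provability problem leaves the completions of a formula essentially unrestricted.

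\begin{theorem}\label{thm:main}
For every decidable tree $\Tr$ there are an axiom $\alpha$, a formula $\rho$, and a computable sequence of formulas $\beta_0,\beta_1,\dots\in L(P(\rho))$, such that the following hold for $l=\sr+\alpha$.
\begin{enumerate}
\item The logic $l$ is canonical, and its class of frames is first-order definable.
\item Map each completion $\Gamma$ of $\rho$ in $l$ to the infinite word whose bit $n$ is $1$ exactly when $\beta_n\in\Gamma$. This map is a bijection onto the paths of $\Tr$.
\item If $\Tr$ has no leaves, then $l$ is \coNP-complete.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:proof}. In the rest of this section we apply the theorem to suitable trees. We write
\[ \rho_e=\rho\wedge\neg\beta_0\wedge\dots\wedge\neg\beta_{e-1}\wedge\beta_e. \]
This formula has the same variables as $\rho$, and its completions correspond to the paths that begin with $0^e1$.

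\subsection{Lower Bounds}

\begin{corollary}\label{cor:pi1}
There is a finitely axiomatizable, canonical, \coNP-complete extension of \sr\ whose completeness problem is $\Pi^0_1$-complete, already for consistent formulas over a fixed finite set of variables.
\end{corollary}

\begin{proof}
Let $\Tr$ consist of the words $0^e$ and the words $0^e1w$, where bit $i$ of $w$ may be $1$ only if Turing machine $e$ halts on the empty input within $i$ steps. This tree is decidable. It has no leaves, because we can always append $0$. If machine $e$ never halts, then exactly one path begins with $0^e1$, and otherwise infinitely many do. So $\rho_e$ is consistent, and it is complete if and only if machine $e$ never halts.
\end{proof}

\begin{corollary}\label{cor:pi2}
There is a finitely axiomatizable extension of \sr\ whose completeness problem is $\Pi^0_2$-complete.
\end{corollary}

\begin{proof}
Let $\Tr$ consist of the prefixes of the words $0^e10^n10^s$ such that $s=0$ or machine $e$ does not halt on input $n$ within $s$ steps. The paths that begin with $0^e1$ are $0^e10^\omega$ and, for each input $n$ on which machine $e$ runs forever, $0^e10^n10^\omega$. So $\rho_e$ is complete if and only if machine $e$ halts on all inputs, which is a $\Pi^0_2$-complete condition.
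\end{proof}

\subsection{Axiom Schemes as Input}

\begin{corollary}\label{cor:schemes}
Let $l\in\{\lgc{K},\lgc{D},\lgc{T},\lgc{K4},\lgc{D4},\sr\}$. Given $\alpha$ and $\varphi$, it is $\Pi^0_2$-complete whether $\varphi$ is complete for $l+\alpha$, and it is decidable whether $\varphi$ is complete for $l+5+\alpha$.
\end{corollary}

\begin{proof}
The first problem is in $\Pi^0_2$ by definition. It is hard because $l\subseteq\sr$, so the logic of Corollary \ref{cor:pi2} has the form $l+\alpha$. For the second problem, every normal extension of \lgc{K5} has the finite model property \cite{Nag}, so Proposition \ref{prp:fmp} applies.
\end{proof}

\section{The Proof of Theorem \ref{thm:main}}\label{sec:proof}

Fix the rule that Lemma \ref{lem:rule} gives for $\Tr$, and rename its symbols so that $A=\{7,\dots,m-1\}$. The number $m$ is a constant from now on. Unless we say otherwise, frames in this section are preorders with a root $r$. We first describe the frames of the logic, then axiomatize them, and finally prove parts 2 and 3 of the theorem.

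\subsection{The Frames}

A point $y$ is \emph{deep} if $r<x_1<x_2<y$ for some $x_1,x_2$. A frame is \emph{thin} if it has no antichain of $m+2$ deep points. It is \emph{narrow} if among any $m+1$ of its points, some two see a common point. Our logic will allow all thin narrow frames. Its other rooted frames, the boards, record diagrams.

Numbers will be represented by the levels of the \emph{standard ladder}. This is the least preorder on $\mathbb{N}\times\{0,1,2\}$ in which $(n+1,i)$ sees $(n,j)$ whenever $i\neq j$. A point of level $n+2$ sees all of level $n$, and each point is incomparable with just one point of each adjacent level. So the three-element antichains are exactly the levels.

\begin{definition}
A \emph{board} is a frame with distinct points $f_0,\dots,f_m$, called its \emph{ends}, that satisfies conditions (B1)--(B6) below.
\begin{enumerate}
\item[(B1)] Each end sees only itself, and every point sees an end.
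\item[(B2)] If $j\geq3$ and a point other than $f_j$ sees $f_j$, then it sees all of $f_0,\dots,f_j$.
\end{enumerate}
A \emph{ladder point} is a point that sees none of $f_3,\dots,f_m$. A point that is neither a ladder point nor an end has a \emph{sort}: the largest $j$ such that it sees $f_j$. Points of sorts $3,4,5,6$ are \emph{pointers}, and points whose sort is in $A$ are \emph{cells}.
\begin{enumerate}
\item[(B3)] The root is the only point of sort $m$. No pointer sees another pointer, and no cell sees another cell. Each cell sees exactly one pointer of each of the four sorts, and every ladder point that it sees is seen by one of these pointers.
\end{enumerate}
A \emph{rung} is an antichain of three ladder points. For example, $O=\{f_0,f_1,f_2\}$ is a rung.
\begin{enumerate}
\item[(B4)] Every rung $X$ has the following properties.
\begin{enumerate}
\item[(a)] A ladder point that sees exactly one member of $X$ belongs to $X$. A pointer that sees a member of $X$ sees all three.
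\item[(b)] For each two members of $X$, exactly one ladder point sees these two and not the third. The three points so obtained form a rung, which we call $X^+$.
\item[(c)] A ladder point that sees all of $X$ sees a member of $X^+$.
\item[(d)] A ladder point that sees no member of $X$ is seen by at least two members of $X$.
\end{enumerate}
\end{enumerate}
A pointer is \emph{at} $X$ if it sees a member of $X$ and no member of $X^+$. A cell is \emph{at} $(X_3,X_4,X_5,X_6)$ if its pointer of sort $j$ is at $X_j$ for each $j$. A quadruple of rungs is \emph{diagonal} if it has the form $(X,X,Y,Y)$.
\begin{enumerate}
\item[(B5)] At every quadruple of rungs that is not diagonal, there are cells of all sorts in $A$.
\item[(B6)] For all rungs $X,Y$, there is exactly one $a\in A$ such that some cell of sort $a$ is at $(X,X,Y,Y)$. Writing $c(X,Y)$ for this symbol, we have $c(O,Y)=c(X,O)=\#$ and $c(X^+,Y^+)\in\delta\bigl(c(X,Y^+),c(X^+,Y)\bigr)$.
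\end{enumerate}
\end{definition}

Ladder points see only ladder points, and no point sees one of a higher sort. By (B3), each deep point of a board is a ladder point or an end.

We say that a ladder point is \emph{before} $X$ if it sees no member of $X$, and \emph{after} $X$ if it sees all of $X$. By (B4), every ladder point is before $X$, in $X$, in $X^+$, or after $X$. By (d), points of the last two kinds see all points before $X$. The members of $X$ together see exactly $X$ and the points before $X$, and these are also exactly the ladder points that a pointer at $X$ sees. These remarks use (B4) only for the rung $X$.

We write $X^{+n}$ for the result of applying $^+$ to $X$ $n$ times. Notice that a board may have rungs other than the rungs $O^{+n}$, as well as ladder points that belong to no rung.

\begin{lemma}\label{lem:rungs}
In a frame that satisfies (B1), (B2), and (B4), the following hold.
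\begin{enumerate}
\item Distinct rungs are disjoint. In particular, no four ladder points form an antichain.
\item If $X\neq Y$ are rungs, then $Y=X^+$, or all of $Y$ is before $X$, or all of $Y$ is after $X$.
\item The rungs $X,X^+,X^{+2},\dots$ are distinct, and the map $X\mapsto X^+$ is injective.
\item A pointer is at no more than one rung.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $X\neq Y$. Among any two members of $X$, one is comparable with any given ladder point outside $X$. So $X$ and $Y$ do not share two points. Suppose that $X=\{x,x',x''\}$ and $Y=\{x,y,z\}$ share only $x$. Each of $y,z$ is before $X$, or is the member of $X^+$ that does not see $x$. That member sees all points before $X$, so both $y$ and $z$ are before $X$. By (d), both $x'$ and $x''$ see $y$ and $z$. Neither sees $x$, which contradicts (b) for $Y$.

2. If $Y\neq X^+$, then by part 1 each member of $Y$ is before or after $X$. An antichain cannot have members of both kinds.

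3. The members of $X$ are before $X^+$, and a point before a rung is before the next one. So $X$ is before $X^{+n}$ for all $n\geq1$. Now suppose that $X^+=Y^+$ and $X\neq Y$. Then $Y$ is before $X^+$, so it is before $X$, by part 2 and (c). But then the members of $X^+=Y^+$ see all of $Y$, a contradiction.

4. If a pointer is at both $X$ and $Y\neq X$, then each of these rungs is before the other. This contradicts (d).
\end{proof}

\subsection{The Axiom}

We use variables $q_0,\dots,q_m$ for the ends, and we read $q_{m+1}$ as $\bot$. Let
\begin{align*}
\nu&=\bigwedge_{i\leq m}\bigl(\Diamond q_i\wedge\Box(q_i\to\Box q_i)\bigr)\wedge\bigwedge_{i<j\leq m}\Box\neg(q_i\wedge q_j),\\
\tau&=\bigwedge_{3\leq j\leq m}\ \bigwedge_{i<j}\Box(\Diamond q_j\wedge\neg q_j\to\Diamond q_i),\qquad\qquad \rho=\nu\wedge\tau.
\end{align*}
The formulas for ladder points and for the sorts are
\[ \lambda=\neg\Diamond(q_3\vee\dots\vee q_m),\quad \sigma_j=\Diamond q_j\wedge\neg q_j\wedge\neg\Diamond q_{j+1},\quad \ptr=\bigvee_{j=3}^6\sigma_j,\quad \cell=\bigvee_{a\in A}\sigma_a. \]
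For a fresh variable $s$, let $\one(\theta)$ be $\Diamond(\theta\wedge s)\to\Box(\theta\to s)$. As a scheme in $s$, it says that the current point sees at most one point that satisfies $\theta$.

Rungs are named by triples of formulas $X=(X_0,X_1,X_2)$. Inside a formula, $X$ stands for $X_0\vee X_1\vee X_2$, and $\all(X)$ stands for $\Diamond X_0\wedge\Diamond X_1\wedge\Diamond X_2$. Let $O=(q_0,q_1,q_2)$, and define the triple $X^+$ by $X_i^+=\lambda\wedge\neg\Diamond X_i\wedge\bigwedge_{j\neq i}\Diamond X_j$. For $a\in A$, let
\[ C_a(Z^3,Z^4,Z^5,Z^6)=\Diamond\Bigl(\sigma_a\wedge\bigwedge_{j=3}^6\Diamond\bigl(\sigma_j\wedge\Diamond Z^j\wedge\neg\Diamond (Z^j)^+\bigr)\Bigr), \]
and let $E_a(X,Y)=C_a(X,X,Y,Y)$.

Now take fresh variables $p_0,p_1,p_2$, and let $X$ be the triple given by
\[ X_i=\lambda\wedge\Diamond p_i\wedge\bigwedge_{j\neq i}\neg\Diamond p_j. \]
Define $X'$, $Y$, $Y'$ in the same way from three further triples of fresh variables. Let $\kappa=\rho\wedge\all(X)\wedge\all(X')\wedge\all(Y)\wedge\all(Y')$. The axiom $\alpha$ is the conjunction of the following formulas.
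\begin{enumerate}
\item[(A1)] $\neg(D_0\wedge\dots\wedge D_{m+1})$, where $u_i,v_i,w_i,z_i$ are fresh variables and $D_i$ is
\[ \neg\Box u_i\wedge\Diamond\Bigl(\Box u_i\wedge\neg\Box v_i\wedge\Diamond\bigl(\Box v_i\wedge\neg\Box w_i\wedge\Diamond(\Box w_i\wedge\Box z_i\wedge\textstyle\bigwedge_{j\neq i}\neg\Box z_j)\bigr)\Bigr). \]
\item[(A2)] $\nu\to\Box\Diamond\bigvee_i q_i\wedge\bigwedge_i\one(q_i)\wedge\bigvee_\pi\tau^\pi$, where $\tau^\pi$ ranges over the results of permuting $q_0,\dots,q_m$ in $\tau$.
\item[(A3)] The implications from $\rho$ to $\one(\sigma_m)$, to $\Box(\ptr\to\one(\ptr))$, and to
\[ \Box\Bigl(\cell\to\one(\cell)\wedge\bigwedge_{j=3}^6\bigl(\Diamond\sigma_j\wedge\one(\sigma_j)\bigr)\wedge\bigl(\Diamond(\lambda\wedge s)\to\Diamond(\ptr\wedge\Diamond s)\bigr)\Bigr). \]
\item[(A4)] For $\{i,j,k\}=\{0,1,2\}$, the implications from $\kappa$ to $\one(X_i)$ and to each of
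\begin{enumerate}
\item[(a)] $\Box(\lambda\wedge\Diamond X_i\wedge\neg\Diamond X_j\wedge\neg\Diamond X_k\to X_i)\wedge\Box(\ptr\wedge\Diamond X\to\all(X))$,
\item[(b)] $\Diamond X_i^+\wedge\one(X_i^+)$,
\item[(c)] $\Box(\lambda\wedge\all(X)\to\Diamond X^+)$,
\item[(d)] $\Diamond(\lambda\wedge\neg\Diamond X\wedge s)\to\Diamond((X_i\vee X_j)\wedge\Diamond s)$.
\end{enumerate}
\item[(A5)] $\kappa\wedge\neg\bigl(\Diamond(X\wedge X')\wedge\Diamond(Y\wedge Y')\bigr)\to\bigwedge_{a\in A}C_a(X,X',Y,Y')$.
\item[(A6)] The implications from $\kappa$ to $\bigvee_{a\in A}\bigl(E_a(X,Y)\wedge\bigwedge_{b\neq a}\neg E_b(X,Y)\bigr)$, to $E_\#(O,Y)\wedge E_\#(X,O)$, and, for all $a,b\in A$, to
\[ E_a(X,Y^+)\wedge E_b(X^+,Y)\to\bigvee_{d\in\delta(a,b)}E_d(X^+,Y^+). \]
\end{enumerate}
From now on, $l=\sr+\alpha$.

\begin{lemma}\label{lem:sound}
Thin narrow frames and boards are frames for $l$.
\end{lemma}

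\begin{proof}
If all $D_i$ hold at the root, then their innermost witnesses form an antichain of $m+2$ deep points. If $\nu$ holds at the root, then one point from each $q_i$ shows that the frame is not narrow. So at the root of a thin narrow frame, (A1) holds and the other conjuncts hold vacuously. Every point of such a frame generates a frame of the same kind, so $\alpha$ is valid on it.

A board is thin, since an antichain of deep points has at most three ladder points and $m-2$ other ends. A point other than the root sees at most $m$ ends, so it generates a thin narrow frame. It remains to check (A2)--(A6) at the root of a board, under a valuation that makes $\nu$ true there.

The truth sets of the $q_i$ are nonempty, disjoint, and closed under $R$, so each contains exactly one end. They contain nothing else, since every other point sees at least two ends, by (B2) and by (B4)(a) for $O$. This gives (A2).

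Suppose that $\tau$ also holds, so that the numbering of the ends given by the $q_i$ satisfies (B2). Under any such numbering, a point that sees at least three ends sees an initial segment of them. For each $j$ with $2\leq j\leq m$, some point sees exactly the ends $f_0,\dots,f_j$: a member of $O^{+2}$, a pointer or a cell from (B5), or the root. So the two numberings differ only by a permutation of $f_0,f_1,f_2$, which does not affect (B1)--(B6). Thus $\lambda$ and $\sigma_j$ have their intended meanings, and (A3) follows from (B3).

Finally, suppose that $\kappa$ holds. Any choice of one point from each of $X_0,X_1,X_2$ is a rung. Distinct rungs are disjoint, so each $X_i$ holds at exactly one point. Hence $X$ names a rung and $X^+$ names the next one, and likewise for $X',Y,Y'$. Also, $\Diamond(X\wedge X')$ says that $X$ and $X'$ name the same rung. Now (A4)--(A6) follow from (B4)--(B6).
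\end{proof}

\begin{lemma}\label{lem:canonical}
For every maximal $l$-consistent set $r$, the frame of $\M_r$ is thin, and it is narrow or a board. If $\rho\in r$, then it is a board in which each $q_i$ holds exactly at $f_i$.
\end{lemma}

\begin{proof}
Suppose that $y_0,\dots,y_{m+1}$ form an antichain of deep points. By (C2), whenever $y$ does not see $x$, some formula $\Box\theta$ holds at $y$ and fails at $x$. Apply this to the three strict steps that lead to each $y_i$, and to the pairs $y_i,y_j$. We obtain a substitution that makes all $D_i$ true at $r$, contrary to (A1). So the frame is thin.

Suppose that it is not narrow, and take $x_0,\dots,x_m$, no two of which see a common point. For $i<j$, use (C3) to choose $\theta_{ij}$ with $x_i\models\Box\theta_{ij}$ and $x_j\models\Box\neg\theta_{ij}$, and let $\theta_{ji}=\neg\theta_{ij}$. Substituting $\bigwedge_{j\neq i}\Box\theta_{ij}$ for $q_i$ makes $\nu$ true at $r$. By (A2), after a permutation it makes $\rho$ true at $r$. Fix this substitution; if $\rho\in r$, fix the identity instead.

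By (C1), if $\one(\theta)$ holds at $x$ under every substitution for $s$, then $x$ sees at most one point that satisfies $\theta$. So by (A2), each $q_i$ holds at a single point $f_i$, and (B1) holds. Condition (B2) is $\tau$. Condition (B3) follows from (A3). For its last clause, if a cell sees a ladder point $y$ that none of its four pointers sees, then (C2) gives a value of $s$ that refutes (A3).

Given a rung $\{x_0,x_1,x_2\}$, use (C2) to substitute for $p_i$ a formula that holds at $x_i$ and at no point seen by the other two members. Then $x_i\models X_i$. We can do this for any four rungs at once, making $\kappa$ true at $r$. By the conjunct $\one(X_i)$, the formula $X_i$ then defines $\{x_i\}$. Thus every rung has a name, and (A4)(a)--(d) give (B4)(a)--(d); for (d) we choose $s$ by (C2) again. Lemma \ref{lem:rungs} now applies, so $\Diamond(X\wedge X')$ expresses the equality of rungs, and (A5) and (A6) give (B5) and (B6).
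\end{proof}

By these two lemmata, $l$ is canonical. The proof of Lemma \ref{lem:canonical} used only (C1)--(C3), and these hold in any preorder if we allow all sets of points as values of variables. So an arbitrary preorder is a frame for $l$ exactly when each of its points generates a thin narrow frame or a board. This is a first-order condition, and part 1 of the theorem follows.

\subsection{The Completions of $\rho$}

Let $P=P(\rho)=\{q_0,\dots,q_m\}$. In this subsection we view a board as a model in which $q_i$ holds exactly at $f_i$, so $\rho$ holds at its root. Write $O_n$ for $O^{+n}$. By (B6), the function $(x,y)\mapsto c(O_x,O_y)$ is a diagram, which we call the diagram of the board.

\begin{lemma}\label{lem:exists}
Every diagram $c$ is the diagram of a board.
\end{lemma}

\begin{proof}
Start with the standard ladder, with level $0$ as $f_0,f_1,f_2$, and add the ends $f_3,\dots,f_m$. For each $j\in\{3,4,5,6\}$ and each $n$, add a point that sees $f_0,\dots,f_j$ and the levels up to $n$. For each quadruple $(n_3,n_4,n_5,n_6)$ and each $a\in A$, add a point that sees $f_0,\dots,f_a$ and the four corresponding pointers, unless the quadruple is diagonal and $a\neq c(n_3,n_5)$. Add a root and take the reflexive and transitive closure. The rungs are the levels, and (B1)--(B6) hold by construction.
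\end{proof}

The next lemma shows that the other parts of a board are invisible to $L(P)$.

\begin{lemma}\label{lem:determined}
The roots of two boards agree on $L(P)$ if and only if the boards have the same diagram.
\end{lemma}

\begin{proof}
The formula $E_a(O^{+x},O^{+y})\in L(P)$ holds at the root exactly when entry $(x,y)$ of the diagram is $a$. This gives one direction.

For the other, we give each point of a board a \emph{$k$-label}, for every $k\geq1$.
\begin{itemize}
\item The end $f_i$ is labelled by $i$. For $0<n<k$, a member of $O_n$ is labelled by the corresponding point of the standard ladder. All other ladder points have label $\infty$.
\item A pointer of sort $j$ has label $(j,n)$ if it is at $O_n$ with $n<k$, and $(j,\infty)$ otherwise.
\item A cell is labelled by its sort and the $k$-labels of its four pointers.
\item The root is labelled by the restriction of the diagram to $\{0,\dots,k-1\}^2$.
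\end{itemize}
The $1$-label of a point determines its valuation, and its $(k+1)$-label determines its $k$-label. We claim that the $(k+1)$-label also determines, independently of the board, the set of $k$-labels of the points that it sees.

By (B1), (B4), and induction on $n$, every ladder point outside $O_0,\dots,O_{n-1}$ sees a member of $O_n$. So the points before $O_n$ are exactly the members of $O_0,\dots,O_{n-1}$, and the rungs $O_n$ form a copy of the standard ladder. This proves the claim for the members of $O_0,\dots,O_k$ and for the pointers at these rungs. Any other ladder point or pointer sees a member of $O_{k+1}$; for a pointer, this follows by induction from the fact that it sees $f_0$. Such a point therefore sees ladder points with all possible $k$-labels. Apart from ladder points, a pointer of sort $j$ sees only itself and $f_3,\dots,f_j$. The claim is trivial for ends, and for cells it now follows from (B3).

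The root sees itself, and it sees ladder points, ends, and pointers with all possible $k$-labels. Consider a possible $k$-label of a cell, with sort $a$ and positions $(n_3,n_4,n_5,n_6)$. Suppose that some position is $\infty$. Every $O_n$ with $n\geq k$ can play that role, so we can choose a matching quadruple of rungs that is not diagonal, and the label occurs by (B5). If all positions are finite, then the label occurs exactly when they are not diagonal or $a=c(O_{n_3},O_{n_5})$. This proves the claim.

By induction on $d$, points with the same $(d+1)$-label agree on the formulas in $L(P)$ of modal depth at most $d$. The roots of boards with the same diagram have the same labels.
\end{proof}

By Lemmata \ref{lem:sound} and \ref{lem:canonical}, the completions of $\rho$ are exactly the $L(P)$-theories of the roots of boards. By Lemmata \ref{lem:exists} and \ref{lem:determined}, these correspond bijectively to the diagrams. Obtain $\beta_n$ from the condition $b_n$ of Lemma \ref{lem:rule} by writing $E_a(O^{+x},O^{+y})$ for ``$c(x,y)=a$''. This proves part 2 of the theorem.

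\subsection{The Upper Bound for Provability}

We now assume that $\Tr$ has no leaves, so that the rule is total. We show that every consistent formula $\varphi$, with any variables, has a small certificate of consistency.

The \emph{profile} of a point $x$ in a model is the set of all $\psi\in\sub(\varphi)$ such that $x\models\Diamond\psi$. A set $S$ of points is \emph{faithful} if each $x\in S$ sees, for each $\psi$ in its profile, a point of $S$ that satisfies $\psi$. By induction on subformulas, restricting a model to a faithful set preserves the truth values of the formulas in $\sub(\varphi)$, and hence also the profiles.

\begin{lemma}\label{lem:narrow}
If $\varphi\in r$ and $\M_r$ is narrow, then $\varphi$ holds at the root of a thin narrow model with $O(|\varphi|^3)$ points.
\end{lemma}

\begin{proof}
There are at most $m$ final clusters, and by (C4) every point sees one. Select $r$ and a point from each final cluster. For each $\psi\in\sub(\varphi)$, select a deep $\psi$-maximal point from every cluster that has one. These points form an antichain, so there are at most $m+1$ of them. Deep points see only deep points, so by (C4) this provides witnesses for all deep points.

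Whenever the selection meets a cluster of points that are not deep, select a witness for each formula in their common profile, once for that cluster. Three strict steps from any point lead to a deep point, so we treat $O(|\varphi|^2)$ clusters. The selected set is faithful. The restriction to it is thin, and it is narrow because each of its points sees one of the selected points in final clusters.
\end{proof}

Boards are infinite, so for them we use a finite part from which a board can be rebuilt.

\begin{definition}
A \emph{truncated board} for $\varphi$ is a finite model with $\varphi$ true at its root, with ends that satisfy (B1)--(B3), and with its rungs divided into \emph{ordinary} and \emph{terminal} ones, such that the following hold.
\begin{enumerate}
\item[(T1)] Distinct rungs are disjoint. All rungs satisfy (B4)(a) and (d), and the ordinary ones also satisfy (b) and (c).
\item[(T2)] Conditions (B5) and (B6) hold for ordinary rungs, where the clause about $\delta$ is required only when $X^+$ and $Y^+$ are ordinary as well.
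\item[(T3)] If $Z$ is terminal, then each point outside $Z$ that sees a member of $Z$ sees all three. Moreover, $Z=Y^{+2}$ for ordinary rungs $Y$ and $Y^+$, and the nine points of $Y\cup Y^+\cup Z$ have the same profile.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:truncate}
If $\varphi\in r$ and $\M_r$ is a board, then $\varphi$ has a truncated board of size polynomial in $|\varphi|$.
\end{lemma}

\begin{proof}
Let $S_0$ consist of the following points: the root and the ends; a witness for each formula in the profile of the root; the four pointers of each cell among these witnesses; and, for each $\psi\in\sub(\varphi)$, a $\psi$-maximal ladder point from every cluster that has one. By Lemma \ref{lem:rungs}, there are at most three such clusters for each $\psi$, so $|S_0|=O(|\varphi|)$.

Every superset of $S_0$ that contains the pointers of its cells is faithful. Indeed, a point other than the root sees only itself, its pointers if it is a cell, ends, and ladder points. By (C4), a ladder point that satisfies $\psi$ sees a point of $S_0$ that satisfies $\psi$.

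Call a rung \emph{clean} if it is disjoint from $S_0$. At most $|S_0|$ rungs are not clean. A \emph{stop} is a rung $U^{+3}$ such that $U,U^+,\dots,U^{+4}$ are all clean. For each rung $X$ that is not clean, keep the sequence $X,X^+,X^{+2},\dots$ up to and including its first stop. It has at most $5(|S_0|+1)$ rungs. The kept stops are terminal, and the other kept rungs are ordinary. For each quadruple of ordinary rungs and each sort of cell that occurs at it, keep one such cell and its pointers. Let $S$ consist of $S_0$ and all the kept points. It is faithful and has polynomial size.

Consider the restriction to $S$. Conditions (B1)--(B3) are inherited. Since rungs are disjoint, the rungs of the restriction are exactly the kept ones. If $X$ is ordinary, then $X^+$ is kept, so both $X^+$ and being at $X$ mean the same as before. This gives (T1) and (T2).

For (T3), let $Z=U^{+3}$ be terminal and let $Y=U^+$. A kept sequence starts at a rung that is not clean, and $^+$ is injective. So the sequence that ends at $Z$ passes through $Y$ and $Y^+$, which are therefore ordinary. For the same reasons, a sequence could reach $Z^+$ only by passing the stop $Z$. Hence $Z^+$ is not kept, and since it is clean, it is disjoint from $S$. By (B4)(a), (B4)(b), and (B3), every point of $S\setminus Z$ that sees a member of $Z$ sees all three.

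Finally, a point of $Y\cup Y^+\cup Z$ sees every point before $U$. Any other point that it sees lies in one of the clean rungs $U,Y,Y^+,Z$, because the remaining ladder points see a member of $Z^+$. So the nine points see the same members of $S_0$, and they have the same profile.
\end{proof}

The converse is where we use the doubled coordinates. A cell that we add on the diagonal can imitate an old cell off the diagonal, where all symbols are present. So $\varphi$ does not restrict the way in which we continue the diagram.

\begin{lemma}\label{lem:expand}
If $\varphi$ has a truncated board, then $\varphi$ is satisfied on a board.
\end{lemma}

\begin{proof}
We extend the truncated board, whose points we call \emph{old}, in four steps.

\emph{The ladder.}
For each terminal rung $Z$, attach a copy of the standard ladder whose level $0$ is $Z$. We call this copy, including $Z$, the \emph{tail} of $Z$. Let every old point outside $Z$ that sees $Z$ see the whole tail, and take the transitive closure. By (T3), the relation between old points does not change. Conditions (B1)--(B3) still hold: in particular, a cell that sees part of a tail has a pointer that sees its level $0$, and hence all of it.

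We claim that each ladder point $y$ outside the tail of $Z$ is of one of two kinds. Either $y$ sees the whole tail, or $y$ sees none of it and is seen by two members of $Z$. For old $y$, this follows from (T3) and (B4)(d). Let $y$ be a new point in the tail of $Z'\neq Z$. Points of the first kind see points of the second, so all members of $Z'$ are of the same kind. If it is the first, then so is $y$. If it is the second, then $y$ sees no member of $Z$, while two members of $Z$ see a member of $Z'$, and hence see $y$. This proves the claim.

By the claim, a new point is comparable with every ladder point outside its own tail. So the rungs are now the ordinary rungs and the levels of the tails. The claim also shows that these levels satisfy (B4), since a pointer sees either all of a tail or none of it.

To check (B4) for an ordinary rung $X$, consider a new point $y$ in the tail of $Z$. As in Lemma \ref{lem:rungs}(2), it follows from (T1) that $Z$ is before $X$, equal to $X^+$, or after $X$. In the first case, $y$ sees no member of $X$, while two members of $X$ see a member of $Z$, and hence see $y$. In the other cases, $y$ sees all of $X$ and a member of $X^+$. So (B4) holds for all rungs, and Lemma \ref{lem:rungs} applies. No old pointer is at a level of a tail, and being at an ordinary rung has not changed.

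\emph{The symbols.}
If $X=Y^+$, we call $Y$ the predecessor of $X$ and denote it by $X^-$. Since there are finitely many old rungs, Lemma \ref{lem:rungs}(3) shows that each rung has only finitely many iterated predecessors. The rung $O$ has none, and so it is ordinary. The values $c(X,Y)$ are already given when $X$ and $Y$ are both ordinary. We define the others by induction on the total number of iterated predecessors. If both $X^-$ and $Y^-$ exist, choose
\[ c(X,Y)\in\delta\bigl(c(X^-,Y),c(X,Y^-)\bigr), \]
which is possible because the rule is total. Otherwise, let $c(X,Y)=\#$. The predecessor of an ordinary rung is ordinary, so by (T2) the function $c$ satisfies all the constraints on $c$ in (B6).

\emph{The cells.}
Consider a quadruple $Q=(X_3,\dots,X_6)$ of rungs that includes a level of a tail, and a symbol $a$. We allow any $a\in A$ if $Q$ is not diagonal, and only $a=c(X_3,X_5)$ if it is. Form $Q'=(X'_3,\dots,X'_6)$ by keeping the ordinary entries of $Q$, and replacing each entry that lies in the tail of some $Z=Y^{+2}$ by $Y$ or by $Y^+$. At least one entry has two possible values, so we can make sure that $Q'$ is not diagonal.

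By (T2), there is an old cell $e$ of sort $a$ at $Q'$. Let $g_3,\dots,g_6$ be its pointers, and add new copies $\hat e,\hat g_3,\dots,\hat g_6$. The point $\hat g_j$ sees itself, $f_0,\dots,f_j$, and everything that the members of $X_j$ see. The point $\hat e$ sees itself, $f_0,\dots,f_a$, and everything that the four $\hat g_j$ see. The root sees all five. We do this for every such $Q$ and $a$.

Conditions (B1)--(B3) are preserved. The pointer $\hat g_j$ is at $X_j$, and it satisfies (B4)(a) by Lemma \ref{lem:rungs}(2). By Lemma \ref{lem:rungs}(4), the cell $\hat e$ is at $Q$ and at no other quadruple. Old cells can be only at quadruples of ordinary rungs. So (B5) and (B6) hold, and we have a board.

\emph{The valuation.}
Define a map $h$ from the board to the truncated board. It fixes the old points, sends each copy of a cell or pointer to its original, and sends all new points in the tail of $Z$ to one fixed member of $Z$. Give $x$ the valuation of $h(x)$. Let $F(x)$ be the set of all $\psi\in\sub(\varphi)$ that hold in the truncated board at $h(y)$, for some $y$ that $x$ sees. We claim that $F(x)$ is the profile of $h(x)$.
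\begin{itemize}
\item An old point sees the same old points as before. It sees a new point of the tail of $Z$ only if it sees all of $Z$, and it sees a copy only if it is the root. So the claim holds for old points.
\item A new point in the tail of $Z$ sees new points of that tail, at least two members of $Z$, and what these members see. The claim holds because the members of $Z$ have the same profile.
\item The pointer $g_j$ sees itself, $f_0,\dots,f_j$, and what the members of $X'_j$ see. Its copy $\hat g_j$ does the same with $X_j$ in place of $X'_j$. Either $X_j=X'_j$, or, by (T3) and the previous cases, $F$ maps each member of $X_j$ to the common profile of the members of $X'_j$. So the claim holds for $\hat g_j$.
\item By (B3), the cell $e$ sees itself, $f_0,\dots,f_a$, and what its pointers see. So the claim for $\hat e$ follows from the claim for the $\hat g_j$.
\end{itemize}
By induction on $\psi\in\sub(\varphi)$, using the claim for $\Diamond$, the formula $\psi$ holds at $x$ if and only if it holds at $h(x)$ in the truncated board. In particular, $\varphi$ holds at the root.
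\end{proof}

By Lemmata \ref{lem:canonical}, \ref{lem:narrow}, and \ref{lem:truncate}, every $l$-consistent formula has a thin narrow model or a truncated board of polynomial size. By Lemmata \ref{lem:sound} and \ref{lem:expand}, every formula that has one of these is $l$-consistent. Since $m$ is fixed, both kinds of certificate can be checked in polynomial time. Hence $l$-consistency is in \NP, and $l$-provability is in \coNP. The one-point frame is a frame for $l$, so the propositional theorems of $l$ are exactly the tautologies, and $l$-provability is \coNP-hard. This proves part 3, and with it Theorem \ref{thm:main}. \qed

\section{Variations and Other Considerations}\label{sec:variations}

The bijection of Theorem \ref{thm:main} is continuous when the completions carry the Stone topology. Both spaces are compact and Hausdorff, so it is a homeomorphism. We draw two conclusions from this.

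\subsection{Lindenbaum Algebras}

The \emph{algebra below} $\rho$ in $l$ is the Boolean algebra of the formulas in $L(P(\rho))$ that imply $\rho$, up to equivalence in $l$.

\begin{corollary}
The Lindenbaum algebra of sentences of any consistent, recursively axiomatizable first-order theory $\Theta$ is isomorphic to the algebra below some formula in a finitely axiomatizable extension of \sr. If $\Theta$ is decidable, then this extension can be taken to be \coNP-complete.
\end{corollary}

\begin{proof}
Enumerate the sentences of the language, and read a binary word as an assignment of truth values to the first few of them. Let $u\in\Tr$ if a search for refutations from $\Theta$ refutes no prefix of $u$ within $|u|$ steps. If $\Theta$ is decidable, let $\Tr$ instead consist of the words consistent with $\Theta$; this tree has no leaves. In both cases, the space of paths is the Stone space of $\Theta$. Apply Theorem \ref{thm:main} and Stone duality.
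\end{proof}

\subsection{Completing a Formula}

When a specification turns out to be incomplete, one may want to add finitely many assumptions that make it complete. Deciding whether this is possible can be harder still.

\begin{corollary}
For some finitely axiomatizable, \coNP-complete extension of \sr, it is $\Sigma^0_2$-complete whether a given formula follows from a consistent complete formula with the same variables.
\end{corollary}

\begin{proof}
The problem is in $\Sigma^0_2$ for any decidable logic. Let $\Tr$ consist of the words $0^e$ and the words $0^e1w$, where bit $i$ of $w$ may be $1$ only if a new element enters the $e$-th recursively enumerable set at step $i$. This tree is decidable and has no leaves. The formula $\rho_e$ follows from a consistent complete formula with the same variables exactly when some isolated path begins with $0^e1$. This happens if and only if the $e$-th set is finite, which is a $\Sigma^0_2$-complete condition.
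\end{proof}

\subsection{More Logics}

Proposition \ref{prp:fmp} gives no bound on the running time of its algorithm. We do not know how far apart completeness and provability can be for a finitely axiomatizable extension of \sr\ that has the finite model property. We also do not know whether the proposition holds for logics that extend neither \lgc{K4} nor \lgc{K5}: its proof relies on a bound on the distance between a point and the points reachable from it.

\begin{thebibliography}{99}

\bibitem{AACI}
L.~Aceto, A.~Achilleos, A.~Chalki, and A.~Ing\'olfsd\'ottir.
The complexity of deciding characteristic formulae in van Glabbeek's branching-time spectrum.
In \emph{CSL 2025}, LIPIcs 326, article 26, 2025.

\bibitem{AAFI}
L.~Aceto, A.~Achilleos, A.~Francalanza, and A.~Ing\'olfsd\'ottir.
The complexity of identifying characteristic formulae.
\emph{Journal of Logical and Algebraic Methods in Programming}, 112:100529, 2020.

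\bibitem{Ach}
A.~Achilleos.
The completeness problem for Modal Logic.
arXiv:1605.01004, 2016.

\bibitem{Cha}
A.~V. Chagrov.
A decidable modal logic with the undecidable admissibility problem for inference rules.
\emph{Algebra and Logic}, 31, 1992.

\bibitem{CZ}
A.~Chagrov and M.~Zakharyaschev.
\emph{Modal Logic}.
Oxford Logic Guides 35. Oxford University Press, 1997.

\bibitem{FineChain}
K.~Fine.
An ascending chain of S4 logics.
\emph{Theoria}, 40:110--116, 1974.

\bibitem{FineK4}
K.~Fine.
Logics containing K4. Part I.
\emph{Journal of Symbolic Logic}, 39:31--42, 1974.

\bibitem{Hanf}
W.~Hanf.
The Boolean algebra of logic.
\emph{Bulletin of the American Mathematical Society}, 81:587--589, 1975.

\bibitem{Har}
R.~Harrop.
On the existence of finite models and decision procedures for propositional calculi.
\emph{Proceedings of the Cambridge Philosophical Society}, 54:1--13, 1958.

\bibitem{HM}
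M.~Hennessy and R.~Milner.
Algebraic laws for nondeterminism and concurrency.
\emph{Journal of the ACM}, 32:137--161, 1985.

\bibitem{KWZ}
A.~Kurucz, F.~Wolter, and M.~Zakharyaschev.
A non-uniform view of Craig interpolation in modal logics with linear frames.
arXiv:2312.05929, 2023.

\bibitem{LW}
T.~Litak and F.~Wolter.
All finitely axiomatizable tense logics of linear time flows are coNP-complete.
\emph{Studia Logica}, 81:153--165, 2005.

\bibitem{Nag}
M.~C. Nagle.
The decidability of normal K5 logics.
\emph{Journal of Symbolic Logic}, 46:319--328, 1981.

\bibitem{Per}
M.~G. Peretyat'kin.
\emph{Finitely Axiomatizable Theories}.
Siberian School of Algebra and Logic. Consultants Bureau, 1997.

\bibitem{She}
V.~B. Shehtman.
Undecidable propositional calculi.
In \emph{Problems of Cybernetics: Non-classical Logics and their Applications}, Moscow, 1978. In Russian.

\bibitem{Soare}
R.~I. Soare.
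\emph{Recursively Enumerable Sets and Degrees}.
Springer, 1987.

\end{thebibliography}

\end{document}
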